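# A Moment Induction for Feedback-Based Optimization with Sub-Weibull Errors and Intermittent Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the tracking bounds of Ospina, Bastianello, and Dall'Anese for an online projected gradient method with sub-Weibull gradient errors and randomly missing measurements. The high-probability bound follows from one induction on moments and Markov's inequality, with no analysis of the random update times. As originally stated, that bound is false when the tail parameter exceeds $\theta_\star=2.988\ldots$. Up to this threshold, we prove it with the original constants at every confidence level. Beyond the threshold, we prove it for all sufficiently high confidence levels, and we give a replacement that holds without restriction. We also make explicit the independence hypothesis that the result requires.

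## I. Introduction

We consider a system $\mathbf y=\mathcal M(\mathbf x,\mathbf w_t)$ whose input $\mathbf x\in\mathbb R^M$ is to follow the solution of¹

$$
\mathbf x_{*,t}:=\arg\min_{\mathbf x\in\mathcal X_t}\; f_t(\mathbf x):=C_t(\mathcal M(\mathbf x,\mathbf w_t))+U_t(\mathbf x). \tag{1}
$$

The disturbance $\mathbf w_t$ is unknown, so $\nabla f_t$ is estimated from output measurements. The estimate is inexact, and a measurement arrives only with probability $p$. Ospina, Bastianello, and Dall'Anese [1, Theorem 1] bounded the tracking error of the resulting projected gradient method in expectation and in high probability. Our purpose is to simplify the proof of their theorem.

***Prior works.*** The sub-Weibull class is described in [2]. When no update is missed, the contraction factors are deterministic, and it suffices to unroll the error recursion and add the sub-Weibull parameters [3], [4]. Missed updates make these factors random. The closest works, [1] and [5], handle this by re-indexing the unrolled sums along the random update times. In [1], the random sums are then extended to a fixed length, the gaps between updates are compared with exponential variables, and the pieces are combined through sub-Weibull closure rules and a moment-to-tail conversion.

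The error recursion is a non-stationary version of a perpetuity. Exponential tails for perpetuities with multipliers bounded by one go back to [6]. Propagating a bound one step at a time is also a familiar technique; for example, [7] does so with moment generating functions.

From [1] we retain the one-step inequality, the argument for the mean, and the moments of the transient term. Lemma 1 is [5, Lemma 3.4], and we prove it below. Applying Markov's inequality to a moment of order $\log(1/\delta)$ is standard; see [2, Corollary 3.1].

***Contributions.*** *C1)* We replace the analysis of update times with a single induction on the $k$-th moment. Its key step is that $u\mapsto u^k$ lies above its tangent. *C2)* The induction treats noise and drift together. It therefore yields the supremum of their sum, as stated in [1], whereas separate estimates yield only the sum of two suprema. *C3)* We find the exact range of tail parameters for which the high-probability claim of [1] is true, and we give a valid bound outside that range.

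Section II collects the tools, and Section III states the theorem. Section IV shows why the statement in [1] has to be amended, and Section V concludes. The proof is in the Appendix.

¹ *Notation:* $\|\cdot\|$ is the Euclidean norm, and $\mathrm{proj}_{\mathcal X}$ is the projection onto $\mathcal X$. For a random variable (rv) $X$ and real $k\ge1$, we write $\|X\|_k:=(\mathbb E[|X|^k])^{1/k}$. Logarithms are natural, empty products equal $1$, and $0^0:=1$.

## II. Preliminaries

**Definition 1** (Sub-Weibull rv [2]). For $\theta,\nu>0$, we write $X\sim\mathrm{subW}(\theta,\nu)$ if $\|X\|_k\le\nu k^\theta$ for all $k\ge1$. □

**Lemma 1.** If every entry of $\boldsymbol\varepsilon\in\mathbb R^M$ is $\mathrm{subW}(\theta,\nu)$, then $\|\boldsymbol\varepsilon\|\sim\mathrm{subW}(\theta,2^\theta\sqrt M\nu)$.

*Proof.* Let $R:=\|\boldsymbol\varepsilon\|$. By the inequalities of Jensen and Minkowski,
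$$\|R\|_k^2\le\|R^2\|_k\le\sum_{m=1}^M\|\varepsilon_m\|_{2k}^2\le M\nu^2(2k)^{2\theta}.\qquad\blacksquare$$

The only results imported from optimization are the following standard facts; see [8].

**Proposition 1.** Let $f$ be $\mu$-strongly convex and $L$-smooth on $\mathbb R^M$, let $\mathcal X$ be non-empty, closed and convex, and let $\alpha>0$. Then:

- (a) $\mathrm{proj}_{\mathcal X}$ is $1$-Lipschitz;
- (b) the minimizer $\mathbf x_*$ of $f$ over $\mathcal X$ satisfies $\mathbf x_*=\mathrm{proj}_{\mathcal X}[\mathbf x_*-\alpha\nabla f(\mathbf x_*)]$;
- (c) the map $\mathbf x\mapsto\mathbf x-\alpha\nabla f(\mathbf x)$ is Lipschitz with constant $\max\{|1-\alpha\mu|,|1-\alpha L|\}$. □

## III. Online Algorithm

As in [1], write the gradient estimate at step $t$ as $\nabla f_t(\mathbf x_{t-1})+\mathbf e_t$. The error is $\mathbf e_t=\boldsymbol\varepsilon_t+\boldsymbol\xi_t$, with one term from each of the two costs in (1). Starting from a given $\mathbf x_0\in\mathcal X_0$, the algorithm is

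$$
\mathbf x_t=\mathrm{proj}_{\mathcal X_t}\big[\mathbf x_{t-1}-\alpha v_{t-1}\big(\nabla f_t(\mathbf x_{t-1})+\mathbf e_t\big)\big], \tag{2}
$$

where $v_{t-1}=1$ if the measurement arrives and $v_{t-1}=0$ otherwise.

### A. Assumptions

The functions $f_t$ and the sets $\mathcal X_t$ are deterministic, and the following hold for every $t$.

**Assumption 1.** $\mathcal X_t$ is non-empty, convex and compact.

**Assumption 2.** $f_t$ is $\mu_t$-strongly convex and $L_t$-smooth on $\mathbb R^M$, with $0<\mu_t\le L_t<\infty$.

**Assumption 3.** $v_0,v_1,\dots$ are i.i.d. Bernoulli rvs with mean $p>0$.

**Assumption 4.** The entries of $\boldsymbol\varepsilon_t$ are $\mathrm{subW}(\theta_\varepsilon,\nu_{\varepsilon,t})$, and those of $\boldsymbol\xi_t$ are $\mathrm{subW}(\theta_\xi,\nu_{\xi,t})$.

**Assumption 5.** For $t\ge1$, the rv $v_{t-1}$ is independent of $(v_0,\dots,v_{t-2},\mathbf e_1,\dots,\mathbf e_t)$.

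Assumption 5 spells out the independence used in [1], whose proof separates each Bernoulli variable from both the current iterate and the current error. The statement in [1] asks only for pairwise independence, which is insufficient (Section IV). Assumption 5 holds whenever the errors and the arrivals are independent processes, as in [5, Assumption 3.1(iii)]. It also allows the errors to be biased, mutually dependent, and dependent on past iterates.

### B. Convergence Analysis

Fix $t\ge1$ and a step size $0<\alpha<2/\max_{1\le i\le t}L_i$. Following [1], define

$$
d_i:=\|\mathbf x_i-\mathbf x_{*,i}\|,\qquad \phi_i:=\|\mathbf x_{*,i}-\mathbf x_{*,i+1}\|,\qquad E_i:=\mathbb E[\|\mathbf e_i\|],
$$
$$
\zeta_i:=\max\{|1-\alpha\mu_i|,|1-\alpha L_i|\},\qquad \zeta:=\max_{1\le i\le t}\zeta_i<1,\qquad \rho_i:=1-p+p\zeta_i,
$$
$$
\theta_x:=\max\{1,\theta_\varepsilon,\theta_\xi\},\qquad \nu_{\mathrm e,i}:=\sqrt M\big(2^{\theta_\varepsilon}\nu_{\varepsilon,i}+2^{\theta_\xi}\nu_{\xi,i}\big).
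$$

The high-probability bound of [1] is the product of the two quantities

$$
c(\theta_x,\delta):=\log^{\theta_x}\!\Big(\frac2\delta\Big)\Big(\frac{2e}{\theta_x}\Big)^{\theta_x},\qquad
B_t:=\eta(t)\,d_0+\frac{1-\zeta^t}{1-\zeta}\,S,
$$

where

$$
\eta(t):=\max_{k\ge1}\frac{(1-p+p\zeta^k)^{t/k}}{\sqrt k},\qquad
S:=\sup_{0\le i\le t}\{\alpha\nu_{\mathrm e,i}+p^{-1}\phi_i\}.
$$

Finally, let $h(s):=s\log(2e/s)$. This function is strictly decreasing on $[2,\infty)$, with $h(2)=2$ and $h(2e)=0$. Let $\lambda_\star=4.311\ldots$ be the solution of $h(s)=1$ in this range, and set $\theta_\star:=\lambda_\star\log2=2.988\ldots$.

**Theorem 1.** Under Assumptions 1–5, the iterates of (2) satisfy the following.

*1(i)* With $\beta_t:=\prod_{j=1}^t\rho_j$, $\kappa_i:=\prod_{j=i}^t\rho_j$, and $\omega_i:=\prod_{j=i+1}^t\rho_j$,

$$
\mathbb E[d_t]\le\beta_td_0+\sum_{i=1}^t\big[\kappa_i\phi_{i-1}+\alpha p\,\omega_iE_i\big]. \tag{3}
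$$

*1(ii)* Let $\delta\in(0,1)$ satisfy $\theta_x\le\lambda_\star\log(2/\delta)$; every $\delta\in(0,1)$ does so if $\theta_x\le\theta_\star$. Then, with probability at least $1-\delta$,

$$
d_t\le c(\theta_x,\delta)\,B_t. \tag{4}
$$

*1(iii)* For any $\theta_x$, any $\delta\in(0,1)$, and any $k\ge1$, with probability at least $1-\delta$,

$$
d_t\le\big(1+k^{\theta_x}\delta^{-1/k}\big)B_t. \tag{5}
$$

*Proof.* See the Appendix. ∎

Bounds (3) and (4) are those of [1, Theorem 1], with the same constants. Sub-Gaussian and sub-exponential errors give $\theta_x=1$, so for them (4) holds at every confidence level. Bound (5) is the one we prove directly, and (4) follows from it by a choice of $k$.

## IV. Necessity of the Amendments

This section is not used in the proof of Theorem 1. In [1], bound (4) is claimed for all $\theta_x$ and all $\delta\in(0,1)$. That claim is false.

**Proposition 2.** Let $\theta\ge1$ and $\delta\in(0,1)$ satisfy $c(\theta,\delta)<2$. Then there is an instance that satisfies Assumptions 1–5, has $\theta_x=\theta$, and violates (4) with probability one. Such a $\delta$ exists for every $\theta>\theta_\star$.

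*Proof.* Take $M=t=p=\alpha=1$, $\mathcal X_i=[-2,2]$, and $\gamma\in(0,1)$. Let $C_i=0$, $U_0(x)=\gamma(x-1)^2/2$, and $U_i(x)=\gamma x^2/2$ for $i\ge1$. Start from $x_0=1$, so that $d_0=0$, $\phi_0=1$, and $\phi_1=0$.

Let $\varepsilon_1=-1$, and let all other errors vanish. Assumption 4 holds with $\theta_\varepsilon=\gamma$, $\theta_\xi=\theta$, $\nu_{\varepsilon,1}=1$, and all other scale parameters equal to $\gamma$. Then

$$
d_1=2-\gamma,\qquad B_1=\max\{1+\gamma(2^\gamma+2^\theta),\;2^\gamma+\gamma2^\theta\}.
$$

Hence $d_1/B_1\to2$ as $\gamma\to0$, and (4) fails for small $\gamma$. Finally, $c(\theta,\delta)\to2^{h(\theta/\log2)}$ as $\delta\to1$, and this limit is below $2$ when $\theta>\theta_\star$. ∎

Thus the claim that (4) holds for every $\delta\in(0,1)$ is true exactly when $\theta_x\le\theta_\star$. For larger $\theta_x$, we have proved (4) when $\theta_x/\log(2/\delta)\le\lambda_\star$. It is false in general when this ratio is at least $2e=5.436\ldots$, since then $c\le1$. We do not classify every pair $(\theta_x,\delta)$ in between; bound (5) applies to all of them.

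The moment-to-tail conversion in [1, Proposition 3] has the same defect. It fails for the constant rv $X=1$ whenever $c(\theta,\delta)<1$.

Next, Assumption 5 cannot be replaced by pairwise independence. Take $M=\alpha=1$, $p=1/2$, $\mathcal X_i=[-1,1]$, $f_i(x)=x^2/4$, and $x_0=0$. Let $\varepsilon_1=-|v_0-v_1|$, and let all other errors vanish. Each error is independent of each individual $v_j$. However, $x_2=v_0(1-v_1)$, so $\mathbb E[d_2]=1/4$, while the right-hand side of (3) equals $3/16$.

## V. Conclusions

The tracking bounds of [1] can be proved without following the random update times. The drift accumulated during missed updates is absorbed, one step at a time, by a tangent-line inequality for the $k$-th moment. This argument recovers the original high-probability claim for exactly those tail parameters for which it is true, and it supplies a valid bound for all the others.

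## Appendix

**Proof of Theorem 1.** Write $\theta:=\theta_x\ge1$ and $r_i:=\|\mathbf e_i\|$. By Proposition 1(b), for either value of $v_{i-1}$,
$$\mathbf x_{*,i}=\mathrm{proj}_{\mathcal X_i}[\mathbf x_{*,i}-\alpha v_{i-1}\nabla f_i(\mathbf x_{*,i})].$$
Subtract this from (2), and apply Proposition 1(a),(c) together with $\|\mathbf x_{i-1}-\mathbf x_{*,i}\|\le d_{i-1}+\phi_{i-1}$. For $1\le i\le t$, this gives

$$
d_i\le\zeta_i^{v_{i-1}}(d_{i-1}+\phi_{i-1})+\alpha v_{i-1}r_i. \tag{6}
$$

*Proof of 1(i).* By Assumption 5, $v_{i-1}$ is independent of $(d_{i-1},r_i)$. Hence $\mathbb E[d_i]\le\rho_i(\mathbb E[d_{i-1}]+\phi_{i-1})+\alpha pE_i$, and iterating gives (3).

*Proof of 1(iii).* Let $\Omega_i:=v_0+\dots+v_{i-1}$, and define

$$
z_0:=0,\qquad z_i:=\zeta^{v_{i-1}}z_{i-1}+\alpha v_{i-1}r_i+\phi_i.
$$

Induction on (6) gives $d_i+\phi_i\le\zeta^{\Omega_i}(d_0+\phi_0)+z_i$. Since $\phi_0\le S\le B_t$, it follows that

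$$
d_t\le B_t+\zeta^{\Omega_t}d_0+z_t. \tag{7}
$$

Fix $k\ge1$. We claim that, for $0\le i\le t$,

$$
\|z_i\|_k\le m_i:=k^\theta S\,\frac{1-\zeta^i}{1-\zeta}. \tag{8}
$$

This is clear for $i=0$. Suppose it holds for $i-1$, and put $a:=m_i+\phi_i$. Note that $m_i=\zeta m_{i-1}+k^\theta S\ge m_{i-1}$. Lemma 1 and Minkowski's inequality give
$$\alpha\|r_i\|_k\le k^\theta\alpha\nu_{\mathrm e,i}\le k^\theta(S-\phi_i/p).$$

The rv $z_i$ equals $X:=z_{i-1}+\phi_i$ when $v_{i-1}=0$, and $Y:=\zeta z_{i-1}+\alpha r_i+\phi_i$ when $v_{i-1}=1$. By Minkowski's inequality and $k^\theta\ge k$,

$$
\|X\|_k\le a,\qquad
\|Y\|_k\le\zeta m_{i-1}+k^\theta\Big(S-\frac{\phi_i}{p}\Big)+\phi_i\le a-\frac{k\phi_i}{p}.
$$

Therefore,

$$
\begin{aligned}
\mathbb E[z_i^k]&\overset{\rm(a)}{=}(1-p)\|X\|_k^k+p\|Y\|_k^k\\
&\overset{\rm(b)}{\le}(1-p)a^k+p\,a^{k-1}\Big(a-\frac{k\phi_i}{p}\Big)=a^k-ka^{k-1}\phi_i\\
&\overset{\rm(c)}{\le}(a-\phi_i)^k=m_i^k.
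\end{aligned}
$$

Here (a) holds because $v_{i-1}$ is independent of $(X,Y)$ by Assumption 5. Step (b) uses $\|Y\|_k^k\le a^{k-1}\|Y\|_k$. Step (c) holds because the convex function $u\mapsto u^k$ lies above its tangent at $a$. This proves (8).

Since the $v_i$ are i.i.d., $\|\zeta^{\Omega_t}\|_k=(1-p+p\zeta^k)^{t/k}\le k^\theta\eta(t)$. Together with (8), this yields $\|\zeta^{\Omega_t}d_0+z_t\|_k\le k^\theta B_t$. By Markov's inequality for the $k$-th power,

$$
\mathbb P\big[\zeta^{\Omega_t}d_0+z_t>k^\theta\delta^{-1/k}B_t\big]\le\delta,
$$

and (5) follows from (7).

*Proof of 1(ii).* Let $\ell:=\log(2/\delta)$ and $s:=\theta/\ell\le\lambda_\star$. We choose $k$ in (5) as follows.

If $s\le2$, take $k=2/s\ge1$. Then $\delta^{-1/k}\le e^{\ell/k}=e^{\theta/2}$. Moreover, $e^{\theta}-e^{\theta/2}\ge e-\sqrt e>1$, because $\theta\ge1$. Hence

$$
1+k^\theta\delta^{-1/k}\le k^\theta(1+e^{\theta/2})\le(ek)^\theta=c(\theta,\delta).
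$$

If $2<s\le\lambda_\star$, take $k=1$. Then $h(s)\ge1$, and so

$$
1+\delta^{-1}\le e^{\ell}\le e^{\ell h(s)}=c(\theta,\delta).
$$

In both cases, (5) implies (4). ∎
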